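# The complexity of optimization from derivative values under the r-fold integrated Wiener measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximating the global minimum of a function on the unit interval when its derivatives can be evaluated but the function itself cannot. The probability model is the r-fold integrated Wiener measure, conditioned on boundary values that force an interior minimum. The expected number of evaluations needed for average error ϵ is of order $\log(1/\epsilon)^{5/2}$ for $r=1$ and $\log(1/\epsilon)^{1/(2r)}$ for $r\ge2$. If the number of evaluations is fixed in advance, the order is $\epsilon^{-1/(2r)}$. If only derivatives of orders $k,\dots,r$ are available, where $2\le k\le r$, the order is $\epsilon^{-1/(2(r-k+1))}$, with or without adaptive stopping.

*Keywords:* Optimization, Average-case complexity, Derivative information, Adaptive stopping

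## 1. Introduction

An interior global minimizer of a smooth function $f$ is one of the zeros of $f'$. Calvin [5] makes this observation in his study of optimization under the r-fold integrated Wiener measure, where an algorithm may evaluate $f$ or any of its first $r$ derivatives. In this paper we ask how many evaluations are needed to find the right zero from the derivatives alone. The difficulty is that the heights of two local minima can then be compared only by numerical integration.

With function values available, Wasilkowski [14] showed that average error ϵ can be obtained with
$$O\big((1/\epsilon)^{1/(r+1/2)}\log(1/\epsilon)^{1/(2r+1)}\big)$$
evaluations. Calvin [5] proved lower bounds of order $\log(1/\epsilon)^{1/3}$ for $r=1$ and $\log(1/\epsilon)^{1/((2r-3)(2r+1))}$ for $r\ge2$, and conjectured that a power of $\log(1/\epsilon)$ suffices.

We use the same measure, with boundary values satisfying $f'(0)<0<f'(1)$. We show that without function values the complexity is of exact order
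$$\log(1/\epsilon)^{5/2}\quad(r=1),\qquad \log(1/\epsilon)^{1/(2r)}\quad(r\ge2).\tag{1.1}$$
The upper bounds use only $f'$, so the conjectured polylogarithmic bound holds even in this weaker model. They depend on adaptive stopping: with a fixed number of adaptively chosen evaluations, the complexity is of order $\epsilon^{-1/(2r)}$. If $f'$ is also unavailable, adaptive stopping no longer changes the order. We determine orders only, and we do not study the optimal order when function values are allowed.

The exponents have an informal explanation. Two distant local minima differ in height by less than δ with probability of order δ, and $n$ values of $f'$ determine the difference to within $n^{-r}$. A fixed budget therefore leaves an average error of $n^{-2r}$. An algorithm that may continue settles the comparison with about $(\log(1/\epsilon)^{1/2}/\delta)^{1/r}$ evaluations. This is integrable in δ when $r\ge2$. When $r=1$ the integral diverges logarithmically, and near ties make the same contribution at each of about $\log(1/\epsilon)$ spatial scales.

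Fast algorithms based on function values are known for Brownian motion, the case $r=0$ [6,9]. High-probability results for smooth Gaussian processes appear in [8], whose method of shrinking the search region we also use. Derivative-only information has been studied in the worst case for finding a stationary point [7,15]. I know of no earlier average-case analysis of global optimization from such information.

The closest precedent is the work of Novak, Ritter and Woźniakowski [10] on finding an arbitrary zero. For $r\ge2$ they showed that adaptive stopping reduces the average cost from order $\log(1/\epsilon)$ to order $\log\log(1/\epsilon)$. The reduction found here is also from a quantity to a power of its logarithm, but it is caused by near ties.

## 2. Problem formulation

Fix $r\ge1$ and boundary values $\mathbf a,\mathbf b\in\mathbb R^{r+1}$ with $a_1<0<b_1$. Let
$$F=\{f\in C^r([0,1]): f^{(j)}(0)=a_j,\ f^{(j)}(1)=b_j,\ 0\le j\le r\}.$$
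For a Brownian motion $W$, put $W_r(t)=\int_0^t\frac{(t-v)^r}{r!}\,dW(v)$. Add to $W_r$ the polynomial of degree at most $2r+1$ that places the sum in $F$. The law $P$ of this sum is the measure used in [5,10]. We write $E$ for expectation and $\|Y\|_4=(EY^4)^{1/4}$.

Let $t^*$ be the smallest minimizer of $f$. Then $0<t^*<1$ and $f'(t^*)=0$. Put $g=f-\min f$.

An algorithm evaluates $f^{(j_1)}(t_1),f^{(j_2)}(t_2),\dots$, stops after $n(f)$ evaluations, and returns a point $A(f)\in[0,1]$. Each point, each order of derivative, the decision to stop and the output are Borel functions of the values observed so far. The error is $\Delta=g(A(f))$, and the cost is $E\,n(f)$.

For $1\le k\le r$, let $\operatorname{comp}_k(\epsilon)$ be the infimum of the costs of algorithms with $E\Delta\le\epsilon$ that use only orders $j_i\in\{k,\dots,r\}$. Let $\operatorname{comp}^{\rm fix}_k(\epsilon)$ be the same infimum over algorithms for which $n(f)$ is constant.

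Throughout, $c,C,C_1,\dots$ are positive constants depending only on $r,\mathbf a,\mathbf b$, the number ϵ is sufficiently small, and $\lambda=\log(1/\epsilon)$. The symbol ≍ denotes bounds in both directions with such constants. Our results are

**Theorem 2.1.** *We have*
$$\operatorname{comp}_1(\epsilon)\asymp\begin{cases}\log(1/\epsilon)^{5/2}&\text{if }r=1,\\ \log(1/\epsilon)^{1/(2r)}&\text{if }r\ge2.\end{cases}$$
*The upper bounds are attained using only values of $f'$. The same orders hold if the requirement $E\Delta\le\epsilon$ is replaced by $E|A(f)-t^*|\le\epsilon$.*

**Theorem 2.2.** *For $1\le k\le r$,*
$$\operatorname{comp}^{\rm fix}_k(\epsilon)\asymp\epsilon^{-1/(2(r-k+1))}.$$
*If $k\ge2$, then $\operatorname{comp}_k(\epsilon)$ has the same order, and this order is attained by evaluating $f^{(k)}$ at predetermined points.*

The proofs occupy Sections 3 and 4. In the rest of this section we recall some Gaussian facts and estimate the probability of near ties.

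The Cameron–Martin space $H$ of $P$ consists of the functions ψ with $\psi^{(r)}$ absolutely continuous, $\|\psi\|_H=\|\psi^{(r+1)}\|_{L_2}<\infty$, and $\psi^{(j)}(0)=\psi^{(j)}(1)=0$ for $0\le j\le r$. The following facts are standard; see [4], [10], [11] and [13, Chapter 6].

**(G1)** Each nonzero $\psi\in H$ has an associated centered normal variable $\xi_\psi$ of variance $\|\psi\|_H^2$. The law of $f+\psi$ has density $\exp(\xi_\psi-\|\psi\|_H^2/2)$ with respect to $P$. Moreover $f=f_0+\zeta\psi$, where $\zeta=\xi_\psi/\|\psi\|_H^2$ is independent of $f_0$ and has density at most $\|\psi\|_H$. Orthogonal directions can be split off simultaneously.

**(G2)** Let $I=[u,u+\ell]\subset(0,1)$, and let $p_I$ be the polynomial of degree at most $2r+1$ that matches $f,\dots,f^{(r)}$ at both endpoints. Given $f$ outside the interior of $I$, the process $\ell^{-r-1/2}(f-p_I)(u+\ell\,\cdot)$ has the law $P$ with zero boundary values.

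**(G3)** Given the information $y$ collected by an algorithm, the conditional law $R_y$ of $f$ is Gaussian. Its Cameron–Martin space consists of those $\psi\in H$ for which all the evaluations in $y$ vanish, with the same norm.

We measure near ties by
$$L(\delta)=\operatorname{diam}\{x:g(x)\le\delta\}.$$
If $L(\delta)\ge\ell$, then every point of $[0,1]$ is at distance at least $\ell/2$ from some $x$ with $g(x)\le\delta$. We estimate $L$ by varying one Gaussian coordinate at a time, an idea familiar from isolation arguments such as [2].

Put $\psi_1(t)=t^{r+1}(1-t)^{r+1}$ and $\psi_2(t)=t\psi_1(t)$. Both belong to $H$. Call a random variable *neutral* if it is unchanged when a linear combination of $\psi_1,\psi_2$ is added to $f$. Let $d^*=\min\{t^*,1-t^*\}$ and
$$G(\theta)=\max_{0\le x\le1}\big(\theta|x-t^*|-g(x)\big).$$

**Lemma 2.3.** *If $\theta\ge0$ is neutral and $s>0$, then*
$$E[G(\theta);\,d^*\le s]\le C\min\{s,1\}\,\|\theta\|_4^2 .$$

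**Proof.** We may assume $s\le1/2$. By summing over $s,s/2,\dots$, it suffices to treat the event $s/2<d^*\le s$. For $u\ge0$ put
$$S_i(u)=2\min f-\min(f+u\psi_i)-\min(f-u\psi_i)\ge0.$$
Evaluating one of the last two minima at $x$ and the other at $t^*$ gives
$$S_i(u)\ge u|\psi_i(x)-\psi_i(t^*)|-g(x).$$
We also have the identity
$$(x-t^*)\psi_1(t^*)=\psi_2(x)-\psi_2(t^*)-x\big(\psi_1(x)-\psi_1(t^*)\big),$$
and $\psi_1(t^*)\ge(s/4)^{r+1}$ on our event. Hence $G(\theta)\le S_1(u)+S_2(u)$ there, with $u=2(4/s)^{r+1}\theta$.

Fix $i$ and write $f=f_0+\zeta\psi_i$ as in (G1). Since θ is neutral, $u$ depends only on $f_0$. The function $\mu(z)=\min(f_0+z\psi_i)$ is concave and 1-Lipschitz, so the measure $-\mu''$ has mass at most 2. Therefore
$$\int_{\mathbb R}\big(2\mu(z)-\mu(z+u)-\mu(z-u)\big)\,dz\le2u^2.\tag{2.1}$$

Let $\omega(f)$ be the Hölder seminorm of $f'$ with exponent $1/4$. It has moments of all orders, and so does $\omega(f_0)$. Since $f'(t^*)=0$, we have $\min\{|a_1|,b_1\}\le\omega(f)(d^*)^{1/4}$. With $q=4(2r+3)$, this yields
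$$1_{\{d^*\le s\}}\le Cs^{2r+3}(1+\omega(f_0))^q(1+|\zeta|)^q.$$
The density of ζ multiplied by $(1+|\zeta|)^q$ is bounded. Integrating first over ζ with (2.1), and then using the Cauchy–Schwarz inequality, we obtain
$$E[S_i(u);\,d^*\le s]\le Cs^{2r+3}E\big[(1+\omega(f_0))^qu^2\big]\le Cs\|\theta\|_4^2.\qquad\square$$

If $L(Y)\ge\ell$, then $G(4Y/\ell)\ge Y$. Thus, for neutral $Y\ge0$ and constant $\delta>0$,
$$E[Y;\,L(Y)\ge\ell]\le C\|Y\|_4^2\,\ell^{-2},\tag{2.2}$$
$$P(L(\delta)\ge\ell)\le C\delta\ell^{-2},\qquad P(L(\delta)\ge\ell,\ d^*\le s)\le Cs\delta\ell^{-2}.\tag{2.3}$$

For $r=1$ we need the correct power of ℓ, which the next two lemmas identify as $-3/2$. It agrees with the shock statistics of the Burgers equation with Brownian initial velocity [3,12], although we do not use those results.

**Lemma 2.4.** *If $r=1$, then $P(L(\delta)\ge\ell)\le C\delta\ell^{-3/2}$ for all $\delta,\ell>0$.*

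**Proof.** Let $E_\ell$ be the event that $g(x)\le\delta$ for some $x$ with $\ell\le|x-t^*|\le2\ell$. It suffices to prove the bound for $E_\ell$ with $\ell\le1$, and then sum over $\ell/2,\ell,2\ell,\dots$. By (2.3), the part of $E_\ell$ on which $d^*\le4\ell$ has probability at most $C\delta/\ell$.

For the remaining part, use a grid of mesh $\ell/4$. There are grid intervals $I\ni t^*$ and $J\ni x$ whose distance lies in $[\ell/2,2\ell]$. The union $J^+$ of $J$ and its two neighbors is contained in $[0,1]$ and is disjoint from $I$.

Fix such a pair. Choose $\psi\in H$ equal to 1 on $J$, supported in $J^+$, with $\|\psi\|_H\le C\ell^{-3/2}$. Write $f=f_0+\zeta\psi$. Let $E'$ be the event that the smallest minimizer of $f$ on the closure of $[0,1]\setminus J^+$ lies in $I$. This event depends only on $f_0$, and
$$\{t^*\in I\}\subset E'\subset\{t^*\in I\cup J^+\}.$$
Given $f_0$, the condition $0\le\min_Jf-\min_If\le\delta$ confines ζ to an interval of length δ. The pair therefore contributes at most
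$$C\delta\ell^{-3/2}P(E')\le C\delta\ell^{-3/2}P(t^*\in I\cup J^+).$$
Each point belongs to $I\cup J^+$ for a bounded number of pairs, so summing proves the lemma. □

Integrating the tail bounds gives
$$EL(\delta)\le C\delta^{2/3},\qquad EL(\delta)^{3/2}\le C\delta\log(2+1/\delta)\qquad(r=1),\tag{2.4}$$
$$EL(\delta)^{\alpha}\le C\delta^{\alpha/2}\qquad(r\ge1,\ 1\le\alpha\le3/2).\tag{2.5}$$

Put $M=[1/4,3/4]$ and
$$B(\delta,\ell)=\{t^*\in M,\ L(\delta)\ge\ell/4\}.$$

**Lemma 2.5.** *Let $\ell=2^{-m}\le1/4$ and $0<\delta\le\ell^{r+1/2}$. If $\ell=1/4$ or $r=1$, then*
$$P(B(\delta,\ell))\ge c\,\delta\,\ell^{-r-1/2}.$$

**Proof.** For a dyadic interval $I\subset M$ of length ℓ, let $m_I$ be the minimum of $f$ outside the interior of $I$. Call $I$ *good* if $|p_I-m_I|\le K\ell^{r+1/2}$ on $I$. The constant $K$ is chosen below. Goodness depends only on $f$ outside the interior of $I$.

*Step 1: producing a tie in a good interval.* Condition on $f$ outside the interior of a good $I$. Translate and rescale as in (G2), so that $I=[0,1]$, $m_I=0$, and δ becomes $\delta'=\delta\ell^{-r-1/2}\le1$.

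Fix $\varphi_1,\varphi_2\in H$ with range $[0,1]$, supported in $U_1=[1/8,3/8]$ and $U_2=[5/8,7/8]$ respectively. Write $f=f_0+\zeta_1\varphi_1+\zeta_2\varphi_2$ with independent components. With probability at least $1/2$, we have $|f_0|\le K'$ on $I$, where $K'=K+C$. In that case the functions $\mu_i(z)=\min_{U_i}(f_0+z\varphi_i)$ are nondecreasing and 1-Lipschitz, and
$$z-K'\le\mu_i(z)\le z+K'\qquad(z\le0).$$

Suppose $\zeta_1\in[-2K'-3,-2K'-2]$. Then $\mu_1(\zeta_1)\in[-3K'-3,-K'-2]$. Hence there is a subinterval of $[-4K'-3,0]$, of length at least $\delta'$, on which
$$\mu_1(\zeta_1)\le\mu_2(z)\le\mu_1(\zeta_1)+\delta'.$$
Suppose $\zeta_2$ lies in this subinterval. Since $f\ge-K'$ outside $U_1\cup U_2$, all minimizers lie in $U_1\cup U_2$, and both sets contain points within $\delta'$ of the minimum.

These conditions have probability at least $c_K\delta'$, for some $c_K>0$. They put $t^*$ in the interior of $I$, so the resulting events for different $I$ are disjoint. Consequently
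$$P(B(\delta,\ell))\ge c_K\,\delta\,\ell^{-r-1/2}\sum_{I\subset M}P(I\text{ is good}).\tag{2.6}$$
For $\ell=1/4$, the sum exceeds $1/2$ if $K$ is large. This proves the first case, and the construction also shows that $P(1/4<t^*<3/4)\ge c$.

*Step 2: good intervals at every scale.* Let $r=1$. Let $I_j$ be the half-open dyadic interval of length $2^{-j}$ containing $t^*$. Let $p_j$ be the piecewise cubic Hermite interpolant of $f$ on the grid of mesh $2^{-j}$. We claim that
$$E\sup_{I_m}|p_m-\min f|\le C2^{-3m/2}.\tag{2.7}$$
For $I=I_m\subset M$, the number $m_I$ lies between $\min f$ and the value of $p_m$ at an endpoint of $I$. Thus (2.7) and Markov's inequality bound the sum in (2.6) below by $c-C/K$. For large $K$ this proves the lemma.

To prove (2.7), fix a dyadic interval $J$ of length $2^{-j}$. The $C^1$ functions that vanish off $J$ and are cubic on each half of $J$ form a two-dimensional subspace of $H$. By rescaling, it has an orthonormal basis $\chi_{J,1},\chi_{J,2}$ with
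$$\|\chi_{J,i}^{(\nu)}\|_\infty\le C2^{-j(3/2-\nu)},\qquad\nu=0,1,2.$$
Hermite interpolation is an orthogonal projection in $H$, so on $J$,
$$p_{j+1}-p_j=\xi_{\chi_{J,1}}\chi_{J,1}+\xi_{\chi_{J,2}}\chi_{J,2}.$$

For $\chi=\pm\chi_{J,i}$, (G1) gives
$$E[\exp(\xi_\chi);\,t^*\in J]=\sqrt e\,P\big(t^*(f+\chi)\in J\big)\le\sqrt e\,P\big(J\text{ meets }\{g\le C2^{-3j/2}\}\big).$$
The number of intervals $J$ that meet this set is at most $2+2^jL(C2^{-3j/2})$. By (2.4), its expectation is bounded uniformly in $j$. Summing over $J$, we conclude that the coefficients on the interval $I_j$ satisfy
$$EZ_j\le C,\qquad\text{where } Z_j=|\xi_{\chi_{J,1}}|+|\xi_{\chi_{J,2}}|\ \text{ with }J=I_j.$$

Since $p_j\to f$ in $C^1$ and $f'(t^*)=0$,
$$|p_m(t^*)-\min f|\le C\sum_{j\ge m}2^{-3j/2}Z_j,\qquad|p_m'(t^*)|\le C\sum_{j\ge m}2^{-j/2}Z_j,$$
and
$$\sup_{I_m}|p_m''|\le C+C\sum_{j<m}2^{j/2}Z_j .$$
The three expectations are at most $C2^{-3m/2}$, $C2^{-m/2}$ and $C2^{m/2}$. Taylor's formula at $t^*$ now gives (2.7). □

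## 3. Proof of Theorem 2.1

We begin with the lower bounds. They rest on perturbations that the algorithm cannot see.

Let $\psi\in H$ be annihilated by the evaluations in $y$. By (G3), the shifts of $R_y$ by $\pm\psi$ have densities whose product is $\exp(-\|\psi\|_H^2)$. The Cauchy–Schwarz inequality gives, for every Borel set $B$,
$$R_y(B)^2\le\exp(\|\psi\|_H^2)\,R_y(B+\psi)\,R_y(B-\psi).\tag{3.1}$$

To construct such perturbations, suppose that the interior of an interval $J$ contains at most $n$ evaluation points, where $n$ is an integer. Divide $J$ into $2(n+1)$ equal cells. In each cell whose interior contains no evaluation point, place a rescaled copy of a fixed smooth bump. The bump takes values in $[0,1]$, is supported in the open cell, and equals 1 on its middle half. The sum $w$ of the bumps vanishes near all evaluation points and satisfies
$$|\{w=1\}|\ge|J|/4,\qquad\|w^{(j)}\|_\infty\le C\big((n+1)/|J|\big)^j\quad(0\le j\le r).\tag{3.2}$$

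Now consider an algorithm with $E\Delta\le\epsilon$ that uses no function values. For $\ell=2^{-m}\le1/4$, let $N_\ell$ be the number of evaluations with
$$\ell/16<|t_i-A(f)|<\ell/8.$$
These regions are disjoint for different ℓ, so $n(f)\ge\sum_\ell N_\ell$.

**Lemma 3.1.** *For all real $n\ge0$ and $\delta>0$,*
$$P\big(B(\delta,\ell),\ N_\ell\le n\big)\le C_1\frac{\sqrt\epsilon}{\ell}\exp\Big(C_1\frac{\delta^2(n+1)^{2r}}{\ell^{2r+1}}\Big).$$

**Proof.** We may assume that $n$ is an integer. By Markov's inequality and (2.3),
$$P\big(t^*\in M,\ A(f)\notin[1/8,7/8]\big)\le P(\Delta>\sqrt\epsilon)+P(L(\sqrt\epsilon)\ge1/8)\le C\sqrt\epsilon.$$

Fix information $y$ with output $\hat x\in[1/8,7/8]$ and $N_\ell\le n$. Let ψ equal $2\delta$ within distance $\ell/16$ of $\hat x$, and 0 at distances of at least $\ell/8$. On each of the two transition intervals, let $\psi'$ be the appropriate multiple of the function $w$ in (3.2). Then $\psi\in H$, $0\le\psi\le2\delta$, and all derivatives of ψ of positive order vanish at the evaluation points. Also
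$$\|\psi\|_H^2\le C\delta^2(n+1)^{2r}\ell^{-2r-1}=:\kappa.$$

If $f\in B(\delta,\ell)$, there is an $x$ with $g(x)\le\delta$ and $|x-\hat x|\ge\ell/8$. Therefore $\hat x$ has error at least δ for $f+\psi$. For $f-\psi$, we have $L(3\delta)\ge\ell/4$. By (3.1),
$$R_y(B(\delta,\ell))\le e^{\kappa/2}R_y(\Delta\ge\delta)^{1/2}R_y(L(3\delta)\ge\ell/4)^{1/2}.$$
Integrate over these $y$ and apply the Cauchy–Schwarz inequality. By (2.3), the result is at most
$$e^{\kappa/2}(\epsilon/\delta)^{1/2}(C\delta/\ell^2)^{1/2},$$
which proves the lemma. □

For $r\ge2$, take $\ell=1/4$ and $\delta=\ell^{r+1/2}$. Lemma 2.5 gives $P(B(\delta,\ell))\ge c$. Take $n+1=c_1\lambda^{1/(2r)}$, with $c_1$ so small that the exponential in Lemma 3.1 is at most $\epsilon^{-1/4}$. The bound in that lemma then tends to zero. Hence $P(N_\ell>n)\ge c/2$, and $E\,n(f)\ge c\lambda^{1/(2r)}$.

For $r=1$, let $\ell\in[\epsilon^{1/16},1/4]$ be a power of 2, and let $1\le z\le\epsilon^{-1/16}$. Take
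$$\delta=\ell^{3/2}/z,\qquad n+1=c_1z\sqrt\lambda,\qquad\text{where }C_1c_1^2=1/16.$$
The bound in Lemma 3.1 is at most $C_1\epsilon^{3/8}$, whereas Lemma 2.5 gives $P(B(\delta,\ell))\ge c/z\ge c\epsilon^{1/16}$. Thus
$$P\big(N_\ell>c_1z\sqrt\lambda-1\big)\ge\frac c{2z}.$$
Integration yields
$$EN_\ell\ge c_1\sqrt\lambda\int_1^{\epsilon^{-1/16}}\frac{c}{2z}\,dz\ge c\lambda^{3/2}.$$
There are at least $c\lambda$ choices of ℓ, so $E\,n(f)\ge c\lambda^{5/2}$. This proves the lower bounds.

For the upper bounds we use composite interpolatory quadrature; see [11] for its average-case theory. We describe it for general $k$, as this is needed in Section 4.

Divide $J=[u,v]$ into $n$ equal cells. On each cell, interpolate $f^{(k)}$ at $2r+3$ equally spaced points by a polynomial of degree at most $2r+2$. Call the resulting piecewise polynomial $Q$, and put
$$X(t)=\int_u^t(f^{(k)}-Q),\qquad D(J,n)=\max_JX-\min_JX.$$

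**Lemma 3.2.** *Let $\rho=r-k+1$ and $\sigma=|J|^{\rho+1/2}n^{-\rho}$. Then $D(J,n)$ is neutral, and*
$$P(D(J,n)>C_2\sigma z)\le e^{-z^2}\qquad(z\ge1).$$

**Proof.** Adding a polynomial of degree at most $2r+3$ to $f$ does not change $X$. This proves neutrality, and it allows us to replace $f$ by $W_r$.

On a cell $[\tau,\tau+h]$, the function $W_r^{(k)}(t)$ is a polynomial of degree at most $r-k$ plus
$$\int_\tau^t\frac{(t-x)^{r-k}}{(r-k)!}\,dW(x).$$
The interpolation errors on different cells are therefore independent centered Gaussian processes, with pointwise variance at most $Ch^{2\rho-1}$. It follows that
$$\operatorname{Var}(X(t)-X(s))\le Ch^{2\rho}|t-s|.$$
The Sudakov–Fernique comparison with Brownian motion gives $ED(J,n)\le C\sigma$. The Borell–TIS inequality, applied to $X(t)-X(s)$, gives the tail bound. Both inequalities are in [1, Chapter 2]. □

Now let $k=1$ and $\hat f(t)=\int_u^tQ$. For $s,t\in J$,
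$$\big|(f(t)-f(s))-(\hat f(t)-\hat f(s))\big|\le D(J,n).\tag{3.3}$$
Call a subinterval of $[0,1]$ *admissible* if, for some $i\ge0$, its length is $2^{-i}$ and its endpoints are multiples of $2^{-i-2}$. There are at most $2^{i+2}$ admissible intervals of length $2^{-i}$. Every subinterval of $[0,1]$ of length at most $2^{-i-1}$ lies in one of them.

Define tolerances
$$\eta_j=2^{-j}\quad(r=1),\qquad\eta_j=2^{-(9/8)^j}\quad(r\ge2),$$
and let $m$ be the first index with $\eta_m\le\epsilon/2$. Then $m\le C\lambda$ for $r=1$ and $m\le C\log\lambda$ for $r\ge2$. In both cases $\eta_m\ge c\epsilon^{9/8}$. Let $n_j(J)$ be the least positive integer $n$ with
$$3C_2\sqrt\lambda\,|J|^{r+1/2}n^{-r}\le\eta_j.$$

The algorithm starts with $J_0=[0,1]$. At stage $j=0,\dots,m$ it proceeds as follows, always resolving ties to the left.

1. Compute $\hat f$ on $J_j$ using $n_j(J_j)$ cells, and find a minimizer $x_j$ of $\hat f$.
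2. If $j=m$, return $x_m$.
3. Otherwise, let $J_{j+1}$ be a shortest admissible interval of length at least ϵ that contains $T_j=\{t\in J_j:\hat f(t)\le\hat f(x_j)+\eta_j\}$.

Let Ω be the event that $D(J,n_j(J))\le\eta_j$ for all $j\le m$ and all admissible $J$ of length at least ϵ. There are at most $8/\epsilon$ such intervals, so Lemma 3.2 gives $P(\Omega^c)\le C\lambda\epsilon^8$. The algorithm never makes more than $C\epsilon^{-2}$ evaluations, and $\Delta\le2\|f\|_\infty$. Hence $\Omega^c$ contributes $o(1)$ to the cost and, by the Cauchy–Schwarz inequality, at most $\epsilon/2$ to the average error.

On Ω, induction using (3.3) shows that
$$t^*\in T_j\subset\{g\le2\eta_j\}\qquad(j<m),$$
and that $g(x_m)\le\eta_m$. Thus $E\Delta\le\epsilon$, and on Ω we have $|J_{j+1}|\le C(L(2\eta_j)+\epsilon)$. It follows that
$$E\,n(f)\le Cm+C\lambda^{1/(2r)}\Big(1+\sum_{j<m}\eta_{j+1}^{-1/r}\,E\big(L(2\eta_j)+\epsilon\big)^{1+1/(2r)}\Big).$$
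Note that $\epsilon<2\eta_j$ for $j<m$. If $r=1$, then (2.4) bounds the $j$th summand by $C(j+1)$, so the cost is at most $C\lambda^{5/2}$. If $r\ge2$, then (2.5) bounds it by
$$C\eta_j^{(2r+1)/(4r)-9/(8r)}\le C\eta_j^{1/16}.$$
These terms are summable, so the cost is at most $C\lambda^{1/(2r)}$.

It remains to compare the two error criteria. If $E\Delta\le\epsilon$, then by (2.5),
$$E|A(f)-t^*|\le EL(\sqrt\epsilon)+P(\Delta>\sqrt\epsilon)\le C\epsilon^{1/4}.$$
Conversely, $\Delta\le\|f'\|_\infty|A(f)-t^*|$ and $|A(f)-t^*|\le1$ give
$$E\Delta\le C\big(E|A(f)-t^*|\big)^{1/2}.$$
Replacing ϵ by a constant times a fixed power of ϵ does not change the orders in (1.1). This completes the proof of Theorem 2.1.

## 4. Proof of Theorem 2.2

**The case $k=1$.** Suppose that an algorithm always makes $n$ evaluations and has $E\Delta\le\epsilon$. Apply Lemmas 2.5 and 3.1 with $\ell=1/4$ and $\delta=K\sqrt\epsilon$, for a constant $K$. Since $N_\ell\le n$ always,
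$$cK\sqrt\epsilon\le C\sqrt\epsilon\,\exp\big(CK^2\epsilon(n+1)^{2r}\big).$$
Choosing $K$ large gives $n+1\ge c\epsilon^{-1/(2r)}$.

For the upper bound, fix $n\ge2$ and put
$$m=\lceil r\log_2n\rceil,\qquad\ell_j=2^{-j},\qquad n_j=\lceil n\ell_j^{1/8}\rceil.$$
Start with $J_0=[0,1]$. At stage $j$, compute $\hat f$ on $J_j$ using $n_j$ cells, and let $x_j$ be its smallest minimizer. For $j<m$, let $J_{j+1}$ be the leftmost admissible interval of length $\ell_{j+1}$ containing
$$[x_j-\ell_j/8,\ x_j+\ell_j/8]\cap[0,1].$$
Return $x_m$. The number of evaluations is a fixed number not exceeding $Cn$.

Let $D_j$ be the maximum of $D(J,n_j)$ over all admissible $J$ of length $\ell_j$, and put $Y_j=\sum_{i=j}^mD_i$. These variables are neutral. Lemma 3.2 and a union bound give
$$\|D_j\|_4\le C\sqrt{j+1}\,\ell_j^{\,r+1/2-r/8}n^{-r}.$$
The exponent of $\ell_j$ is at least $11/8$, so
$$\|Y_j\|_4\le C\ell_j^{5/4}n^{-r}.$$

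Let $j$ be the last stage at which $t^*\in J_j$. By (3.3), $g(x_j)\le D_j$. Since $x_{i-1}\in J_i$, we also have $g(x_i)\le g(x_{i-1})+D_i$ for $i>j$. Hence $\Delta\le Y_j$. If $j<m$, then $|x_j-t^*|\ge\ell_j/8$, and so $L(Y_j)\ge\ell_j/8$. By (2.2),
$$E\Delta\le EY_m+\sum_{j<m}E\big[Y_j;\,L(Y_j)\ge\ell_j/8\big]\le Cn^{-2r}\Big(1+\sum_{j<m}\ell_j^{1/2}\Big)\le Cn^{-2r}.$$
This proves the assertion for $k=1$.

**The case $k\ge2$.** Put $\rho=r-k+1$. For the upper bound, compute $Q$ on $[0,1]$ using $n$ cells. Define $\hat f$ by $\hat f^{(k)}=Q$ and $\hat f^{(j)}(0)=a_j$ for $j<k$, and return its smallest minimizer $\hat x$. All evaluation points are predetermined.

The function $f'-\hat f'$ is obtained from $X$ by $k-2$ integrations, so it is bounded by $\theta=D([0,1],n)$. Since $\hat f(\hat x)\le\hat f(t^*)$, we have $g(\hat x)\le\theta|\hat x-t^*|$. Therefore
$$\Delta\le2\theta|\hat x-t^*|-g(\hat x)\le G(2\theta).$$
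Lemmas 2.3 and 3.2 give $E\Delta\le Cn^{-2\rho}$.

For the lower bound, allow adaptive stopping. By Lemma 2.5 there are constants $\beta\ge1$ and $c_0>0$ such that
$$B=\{t^*\in M,\ \|f''\|_\infty\le\beta\}$$
has probability at least $c_0$. Given an algorithm with $E\Delta\le\epsilon$ and finite cost, put $n=\lceil2E\,n(f)/c_0\rceil$. Then
$$P(B,\ n(f)\le n)\ge c_0/2.\tag{4.1}$$

Fix information $y$ with at most $n$ evaluations and output $\hat x$. We construct $\psi\in H$ that is annihilated by these evaluations and satisfies
$$\psi(t)=t\ \text{ on }[1/8,7/8],\qquad\|\psi\|_H\le C(n+1)^\rho.\tag{4.2}$$
On $[0,1/8]$, set $\psi^{(k)}=wq$ with zero initial values at 0. Here $w$ is as in (3.2) and $q$ is a polynomial of degree less than $k$. Matching the derivatives of orders $0,\dots,k-1$ at $1/8$ prescribes the first $k$ moments of $wq$.

The matrix of this linear system is the Gram matrix of the form $\int wq^2$, which is uniformly positive definite. Indeed, $w=1$ on a set of measure at least $1/32$, and the measure of $\{|q|\le\tau\}\cap[0,1/8]$ tends to zero with τ, uniformly over normalized polynomials of degree less than $k$. The system thus has a solution with coefficients bounded by $C$.

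The construction on $[7/8,1]$ is the same, starting from 1. The norm bound in (4.2) follows from (3.2). Since $k\ge2$, all derivatives of ψ of order at least $k$ vanish at every evaluation point.

Put $s=(n+1)^{-\rho}/8$, so that $\|s\psi\|_H\le C$. For $f\in B$, evaluating at $t^*\mp s/\beta$ gives
$$\min(f\pm s\psi)\le f(t^*)\pm st^*-\frac{s^2}{2\beta}.$$
The errors of $\hat x$ for $f+s\psi$ and $f-s\psi$ therefore add up to at least $s^2/\beta$. Writing
$$\Gamma=\{h\in F:h(\hat x)-\min h\ge s^2/(2\beta)\},$$
we have $B\subset(\Gamma-s\psi)\cup(\Gamma+s\psi)$. Applying (3.1) to each of these two sets gives
$$R_y(B)\le CR_y(\Gamma)^{1/2}.$$
Integrating over $y$ and using (4.1), we obtain
$$c_0/2\le C\,P\big(\Delta\ge s^2/(2\beta)\big)^{1/2}\le C\sqrt\epsilon/s.$$
Hence $n+1\ge c\epsilon^{-1/(2\rho)}$, and so $E\,n(f)\ge c\epsilon^{-1/(2\rho)}$. This completes the proof of Theorem 2.2.
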